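\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\La}{\Lambda}
\DeclareMathOperator{\sgn}{sgn}

\title{On a localized in-radius condition and a sharp sample threshold for subspace clustering under missing data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine how many points the linear program SSC-LP needs in order to cluster a union of subspaces of $\R^n$ from zero-filled data. We give deterministic conditions for success and for failure, in which the in-radius of the data is replaced by the in-radius of a cap around the point being expressed. They contain the conditions of Wang, Aeron and Aggarwal as special cases. We then evaluate them when the subspaces are embedded at random and each entry is observed with any fixed probability $p\in(0,1)$. For a fixed number of subspaces of dimension between $\log^4n$ and $n/\log n$ and squared affinity $\psi<1/2$, the threshold is $n^{1/(1-2\psi)+o(1)}$ points per subspace. Above it the clustering is exact, and below it the representations are not all subspace preserving. For $\psi\ge1/2$ no polynomial number of points makes them so. For independent random subspaces the threshold is $n\exp(\Theta(\sqrt{\log n}))$, whereas the earlier in-radius conditions fail at every polynomial sample size.
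\end{abstract}

\section{Introduction}
In this paper we study sparse subspace clustering (SSC) \cite{EV,SC} when each data vector is observed on its own set of coordinates. For this problem Wang, Aeron and Aggarwal \cite{WAA,WAA2} introduced SSC-LP, the equality constrained form of a method of \cite{YRV}. They proved that it makes no false connections when a coherence is smaller than the in-radius of the zero-filled data. They left open the average-case analysis, and they suggested that permeance \cite{LMTZ} might explain the effect of the number of points. We strengthen their theorem by a permeance argument and carry out the average-case analysis, with a matching converse. In contrast to the general theorem of \cite{WAA}, our guarantee allows intersecting subspaces, and it includes connectivity of the graph. In contrast to \cite{RVY}, where the existence of a dual certificate is shown to be necessary and sufficient for basis pursuit, we locate the certificate and so decide when it exists.

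Later work on zero-filled SSC \cite{TV,CJW} treats the Lasso in place of the linear program. For independent random subspaces of dimension $d$ with $K$ points each, it tolerates a missing fraction $O(\log(K/d)/d)$. In contrast, we tolerate every fixed missing fraction below one. Those papers allow arbitrary patterns and use fewer points, and our converse shows that SSC-LP cannot use so few. Other algorithms for missing data are analyzed in \cite{HB} (thresholding) and \cite{Sol} (a bias-corrected Dantzig selector). We know of no earlier guarantee for SSC-LP in a random model with independently missing entries.

Our proofs use Mendelson's small-ball method \cite{Men} and a weighted form of the Kashin--Garnaev--Gluskin phenomenon that random kernels contain only spread vectors \cite{GG}. Lemma \ref{lem:value} is related to \cite{BOT,AVZ}, which find the value of a random linear program with independent entries up to a factor $1+o(1)$. Here the entries are dependent, and we need the size of the error term.

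\section{Problem set-up}
The data are $N$ points of $\R^n$ drawn from $L\ge2$ subspaces of dimension $d$. A point $j$ of subspace $\ell$ is $X_j=U^{(\ell)}a_j$, where $U^{(\ell)}\in\R^{n\times d}$ is a basis and $a_j$ is a unit vector. It is observed on $\Omega_j\subseteq[n]$ and filled with zeros elsewhere. Unmarked norms are Euclidean or spectral.

\subsection{The Algorithm: SSC-LP}
Fix $i$ and put $m=|\Omega_i|$. Let $y\in\R^m$ be the observed part of $X_i$, assumed nonzero, and let $y_j\in\R^m$ be the zero-filled point $j$ restricted to $\Omega_i$. The algorithm of \cite{WAA} has two steps.
\begin{enumerate}
\item For each $i$, solve
\begin{equation}\label{eq:lp}
\min\|c\|_1\quad\text{subject to}\quad y=\textstyle\sum_{j\ne i}c_jy_j .
\end{equation}
\item Arrange the solutions in a matrix $\mathbf C$ and run spectral clustering on the graph with weights $|\mathbf C|+|\mathbf C|^\top$.
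\end{enumerate}
Let $T_i$ be the set of the other points in the subspace of $i$. SSC-LP \emph{succeeds at} $i$ if \eqref{eq:lp} is feasible and all its solutions are supported in $T_i$. It \emph{fails at} $i$ if no solution is supported in $T_i$. It is \emph{exact} if it succeeds at every point and, for every choice of solutions, each true cluster is connected in the graph. Spectral clustering then returns the true clusters \cite{Lux}.

For $T\subseteq[N]\setminus\{i\}$, let $\mathrm P(T)$ be \eqref{eq:lp} with the support restricted to $T$, and let $f$ be its value. Its dual is
\[
\mathrm D(T):\quad\max\ \ip{\nu}{y}\quad\text{subject to}\quad|\ip{\nu}{y_j}|\le1\quad(j\in T).
\]

\subsection{The random model}
Let $W^{(1)},\dots,W^{(L)}\in\R^{n_0\times d}$ be arbitrary matrices with orthonormal columns. Let $\Phi\in\R^{n\times n_0}$ have independent standard Gaussian entries, and put $U^{(\ell)}=\Phi W^{(\ell)}$. This is an arbitrary arrangement of subspaces embedded at random, as in \cite{HTB}. Each subspace has $K$ points, the $a_j$ are uniform on the unit sphere, and each entry is observed with probability $p$, all independently. The largest squared affinity is
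\[
\psi=\max_{\ell\ne\ell'}\|W^{(\ell)\top}W^{(\ell')}\|_F^2/d .
\]
When $\psi=0$ the bases are independent Gaussian matrices, as in the experiments of \cite{WAA}.

We fix $p\in(0,1)$ and $A\ge2$, assume $N=LK\le n^A$, and let $n\to\infty$. We write $\La=\log n$ and $q=p(1-p)$. The letters $C$ and $\kappa$ denote large and small positive constants that depend only on the fixed parameters. \emph{With high probability} (w.h.p.) means with probability tending to one. An event is \emph{very likely} if its probability is $1-O(n^{-2A-1})$, so that $O(N^2)$ such events hold together w.h.p.

\section{Analysis of the algorithm}

\subsection{Case I: arbitrary data and sampling}
Choose real numbers $\tau_j$ for $j\ne i$, a level $\theta\ge0$, and a seminorm $\|\cdot\|_*$ on $\R^m$. Split each column into a multiple of the target and a residual,
\[
y_j=\tau_jy+r_j .
\]
The \emph{cap} of $T$ is $\mathcal J=\{(j,\sigma)\in T\times\{\pm1\}:\sigma\tau_j\ge\theta\}$, assumed nonempty. It has \emph{in-radius at least} $\varrho>0$ if
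\begin{equation}\label{eq:R}
\max_{(j,\sigma)\in\mathcal J}\sigma\ip{v}{r_j}\ge\varrho\|v\|_*\qquad\text{for all }v\in\R^m .
\end{equation}

\begin{theorem}\label{thm:det}
Suppose that \eqref{eq:R} holds and that $\mathrm P(T)$ is feasible, with $f\ge1/\vartheta$ for some $\vartheta>0$. Let $\nu$ solve $\mathrm D(T)$, with $\|\nu\|_*>0$. Put
\[
\varepsilon=\frac{1-\theta/\vartheta}{\varrho},\qquad\mu_j=\frac{|\ip{\nu}{r_j}|}{\|\nu\|_*}.
\]
\begin{enumerate}
\item[(a)] If $|\tau_j|/\theta+\varepsilon\mu_j<1$ for all $j\notin T\cup\{i\}$, where $0/0=0$, then every solution of \eqref{eq:lp} is supported in $T$.
\item[(b)] If $\nu$ is unique and $|\tau_j|/\vartheta-\varepsilon\mu_j>1$ for some $j\notin T\cup\{i\}$, then no solution of \eqref{eq:lp} is supported in $T$.
\end{enumerate}
\end{theorem}
\begin{proof}
By duality $\ip{\nu}{y}=f$. For $(j,\sigma)\in\mathcal J$ we have $1\ge\sigma\ip{\nu}{y_j}\ge\theta f+\sigma\ip{\nu}{r_j}$. So \eqref{eq:R} gives $\varrho\|\nu\|_*\le1-\theta f$. Hence $\theta f\le1$ and $\|\nu\|_*\le\varepsilon$. Since $\ip{\nu}{y_j}=\tau_jf+\ip{\nu}{r_j}$,
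\[
|\tau_j|/\vartheta-\varepsilon\mu_j\le|\ip{\nu}{y_j}|\le|\tau_j|/\theta+\varepsilon\mu_j .
\]
Now apply Lemma \ref{lem:cert} (see Appendix).
\end{proof}

The theorem is strongest when $\vartheta$ is close to $\theta$. This happens when every representation of $y$ is spread over many columns.

\begin{lemma}\label{lem:spread}
Let $w>0$, $\omega_j=(\theta-|\tau_j|)_+/w$ and $\Delta^2=1+\sum_{j\in T}(|\tau_j|-\theta)_+^2$. Suppose that every feasible $c$ of $\mathrm P(T)$ satisfies
\begin{equation}\label{eq:S}
\Big(\|c\|^2+\big(1-\textstyle\sum_jc_j\tau_j\big)^2\Big)^{1/2}\le S\sum_j|c_j|\sqrt{1+\omega_j}.
\end{equation}
Then $f\ge1/\vartheta$ for $\vartheta=\theta+w+\Delta^2S^2/(4w)$.
\end{lemma}
\begin{proof}
Write $|\tau_j|=\theta-w\omega_j+(|\tau_j|-\theta)_+$. By Cauchy--Schwarz and \eqref{eq:S},
\[
1\le\sum_j|c_j||\tau_j|+\Big|1-\sum_jc_j\tau_j\Big|\le\sum_j|c_j|\big(\theta-w\omega_j+\Delta S\sqrt{1+\omega_j}\big).
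\]
Finally $\Delta S\sqrt{1+\omega_j}\le w(1+\omega_j)+\Delta^2S^2/(4w)$.
\end{proof}

\textbf{Implications of Theorem \ref{thm:det}}:
\begin{enumerate}
\item Take $T=T_i$, all $\tau_j=0$, $\theta=0$ and the Euclidean norm. The best $\varrho$ is the in-radius $r_{in}$ of $\operatorname{conv}\{\pm y_j:j\in T_i\}$, and (a) becomes
\begin{equation}\label{eq:old}
|\ip{\nu/\|\nu\|}{y_j}|<r_{in}\qquad(j\notin T_i\cup\{i\}).
\end{equation}
Up to an orthogonal change of coordinates, this is \cite[Theorem III.2]{WAA} and \cite[Theorem 1]{WAA2}. The two hypotheses of the general result \cite[Theorem III.3]{WAA} add up to give $\|y_j\|<r_{in}$, which implies \eqref{eq:old}. Theorem III.1 of \cite{WAA} is the choice $\|v\|_*=\|V^\top v\|$, where $V$ is the basis restricted to the common sampling set.
\item With $\theta>0$, the residual coherence $\mu_j$ is measured against $\varrho/(1-\theta/\vartheta)$ instead of $r_{in}$. In the random model we will see that $\varrho$ stays bounded below while $\theta/\vartheta$ approaches one as points are added.
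\item The maximum in \eqref{eq:R} can be bounded below through the average of the positive parts. That average is a one-sided version of the permeance of \cite{LMTZ}, and it is the quantity we estimate.
\end{enumerate}

The remaining two cases concern the random model.

\textbf{Notation}: Let $i$ belong to subspace $\ell$. We condition on $\Omega_i$ and assume $m\ge pn/2$, which is very likely. Put $a=a_i$ and $P=I-aa^\top$. Let $V$, with rows $u_1,\dots,u_m$, be $U^{(\ell)}$ restricted to $\Omega_i$. Let $D_j=\operatorname{diag}(\delta_{1j},\dots,\delta_{mj})$ be the sampling pattern of $j$ on $\Omega_i$. For $j$ in subspace $\ell'$ put
\[
M_j=W^{(\ell)\top}W^{(\ell')},\qquad t_j=t_{ij}=\sqrt d\,\ip{a}{M_ja_j},\qquad\tau_j=p\,t_j/\sqrt d .
\]
Then $\|M_j\|\le1$ and
\begin{equation}\label{eq:res}
r_j=(D_j-pI)VM_ja_j+pVPM_ja_j+D_j\xi_j ,
\end{equation}
where $\xi_j$ is $\Phi(W^{(\ell')}-W^{(\ell)}M_j)a_j$ restricted to $\Omega_i$. Given $U^{(\ell)}$ and all coefficients and patterns, $\xi_j$ has independent centered Gaussian entries of variance at most one. For $j\in T_i$ we have $M_j=I$ and $\xi_j=0$.

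\begin{lemma}\label{lem:cap}
Let $d\le n$, $T\subseteq T_i$ and $\theta>0$. Condition on $V$, $a$ and $(t_j)_{j\in T}$. Fix $J\subseteq\{j\in T:|\tau_j|\ge\theta\}$ and scales $s_1,\dots,s_m,\eta>0$. Suppose that for all $j\in J$, all $k$ and all unit $e\perp a$, the variables $\ip{u_k}{a_j}/s_k$ and $\ip{e}{a_j}/\eta$ have second moment at least $\beta$ and fourth moment at most $1/\beta$. There are $B,\varrho>0$, depending only on $\beta$ and $p$, such that if $|J|\ge Bn/2$, then very likely $\mathrm P(T)$ is feasible and \eqref{eq:R} holds for the norm
\begin{equation}\label{eq:norm}
\|v\|_*^2=\textstyle\sum_ks_k^2v_k^2+\eta^2p^2\|PV^\top v\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Under the conditioning, the $Pa_j$ are independent and uniform on spheres in $a^\perp$. Let $\Sigma=\operatorname{diag}(s_k)$. The vectors
\[
Z_j=\sgn(t_j)\big(\Sigma^{-1}(D_j-pI)Va_j,\ Pa_j/\eta\big)\in\R^m\times a^\perp\qquad(j\in J)
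\]
are independent and centered. Averaging over $D_j$ first shows that in every unit direction $Z_j$ has second moment at least $q\beta$ and fourth moment at most $32/\beta$. Let $\gamma$ be the corresponding constant of Lemma \ref{lem:small}. We have $\E\|Z_j\|^2\le2n/\sqrt\beta$, so for independent random signs $\epsilon_j$,
\[
\E\big\|\textstyle\sum_j\epsilon_jZ_j\big\|\le(2n|J|/\sqrt\beta)^{1/2}\le\gamma|J|
\]
once $B$ is large. Apply Lemma \ref{lem:small} to the unit sphere. The vector $(\Sigma v,\eta pPV^\top v)$ has length $\|v\|_*$, and by \eqref{eq:res} its inner product with $Z_j$ is $\sgn(t_j)\ip{v}{r_j}$. So very likely
\[
\frac1{|J|}\sum_{j\in J}\big(\sgn(t_j)\ip{v}{r_j}\big)_+\ge\gamma\|v\|_*\qquad\text{for all }v,
\]
which gives \eqref{eq:R} with $\varrho=\gamma$. If $\mathrm P(T)$ were infeasible, some $v$ orthogonal to all $y_j$, $j\in T$, would have $\ip{v}{y}=1$. Then $\sigma\ip{v}{r_j}\le-\theta$ on the whole cap, contradicting \eqref{eq:R}.
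\end{proof}

\subsection{Case II: random sampling in fixed dimension}

\begin{theorem}\label{thm:fixed}
Fix $d\ge5$, $L$ and $\chi<1$. If $\|W^{(\ell)\top}W^{(\ell')}\|\le\chi$ for all $\ell\ne\ell'$ and $K\ge n^2$, then w.h.p.\ SSC-LP succeeds at every point.
\end{theorem}
\begin{proof}
Take $T=T_i$, $\eta=n^{-1/d}\La^{-3}$, $\theta=p\sqrt{1-\eta^2}$ and $s_k=|\ip{u_k}{a}|+\eta\|Pu_k\|$. Let $J=\{j\in T:\eta/2\le\|Pa_j\|\le\eta\}$. Very likely $|J|\ge\kappa K\eta^{d-1}$, which exceeds any constant multiple of $n$. The variables in Lemma \ref{lem:cap} are bounded by one and have second moments at least $\kappa$. So very likely $\mathrm P(T)$ is feasible and \eqref{eq:R} holds with constant $\varrho$.

By Bernstein's inequality, very likely $\|y\|^2/m=1+O(\sqrt{\La/n})$ and $\ip{y}{y_j}/m=\tau_j+O(\sqrt{\La/n})$ for all $j\in T$. Every feasible $c$ has $\|y\|^2\le\|c\|_1\max_j|\ip{y}{y_j}|$, so we may take $\vartheta=p(1+C\sqrt{\La/n})$. Since $d\ge5$ we have $\sqrt{\La/n}=o(\eta^2)$, and so $\varepsilon\le C\eta^2$.

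W.h.p.\ every row of every basis has length between $n^{-1/d}/\La$ and $C\sqrt\La$. Then $s_k\ge\eta\|u_k\|\ge\eta^2\La^2$. Let $\nu$ be the shortest solution of $\mathrm D(T)$, which depends only on the data of subspace $\ell$. For $j$ in another subspace, apply Hoeffding's inequality to the first term of \eqref{eq:res}, Cauchy--Schwarz to the second and the Gaussian tail bound to the third. Very likely
\[
|\ip{\nu}{r_j}|\le C\La\|\nu\|+p\|PV^\top\nu\|\le\Big(\frac{C}{\eta^2\La}+\frac1\eta\Big)\|\nu\|_* .
\]
Thus $\varepsilon\mu_j=O(1/\La)$, while $|\tau_j|/\theta\le\chi+o(1)$. Theorem \ref{thm:det}(a) applies at every point.
\end{proof}

\subsection{Case III: random sampling in growing dimension}

\textbf{Assumption}: Throughout this case, $\La^4\le d\le n/\La$.

Here the two parts of Theorem \ref{thm:det} meet, which gives our main result.

\begin{theorem}\label{thm:main}
There are $\kappa_0,C_0>0$, depending only on $p$ and $A$, such that the following hold w.h.p.
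\begin{enumerate}
\item[(a)] SSC-LP is exact if
\[
\log(K/n)\ge2\psi\log N+C_0\sqrt{\log n}.
\]
\item[(b)] SSC-LP fails at some point if
\[
\log(K/n)\le\max\big\{2\psi\log K-C_0\sqrt{\log n},\ \kappa_0\sqrt{\log n}\big\}.
\]
\end{enumerate}
\end{theorem}

If $K\le pn/2$, then $\mathrm P(T_i)$ is very likely infeasible by Lemma \ref{lem:unique}, and the theorem holds. So assume $K>pn/2$ and put $x=\log(K/n)$. We use the facts (F1)--(F3) of the Appendix, where $\varphi$ is the standard Gaussian density and $\Psi$ is its two-sided tail.

Take $s_k=1$ and $\eta=d^{-1/2}$ in \eqref{eq:norm}. Very likely $|t_j|,|\ip{u_k}{a}|\le C\sqrt\La$ and $d/2\le\|Pu_k\|^2\le2d$ for all $j$ and $k$. In that event $\ip{u_k}{a_j}=\ip{Pu_k}{Pa_j}+o(1)$ for $j\in T_i$, and by (F1) the moment hypothesis of Lemma \ref{lem:cap} holds with an absolute $\beta$. Let $B$ and $\varrho$ be the resulting constants. Let $z$ be the smallest number with $z\ge1$ and $K\Psi(z)\le Bn$, and put $\theta=pz/\sqrt d$. Then
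\begin{equation}\label{eq:z}
\kappa n\le K\Psi(z)\le Bn,\qquad z^2=2x+O(\log\La),\qquad dz^2\le Cn .
\end{equation}
Call $T$ \emph{admissible} if it is $T_i$, or $T_i$ with one point removed.

\begin{lemma}\label{lem:value}
There is a constant $C_1$ such that for each admissible $T$, very likely $f\ge1/\vartheta$ with $\vartheta=p(z+C_1/z)/\sqrt d$.
\end{lemma}
\begin{proof}
We apply Lemma \ref{lem:spread} with $w=p/(z\sqrt d)$, so that $\omega_j=z(z-|t_j|)_+$. For $s\ge0$ we have $\varphi(z-s)\le\varphi(z)e^{zs}$ and $\varphi(z+s)\le\varphi(z)e^{-zs}$. With (F2) this gives
\[
\E e^{-2\omega_j}\le C\Psi(z),\qquad\E\big[(|t_j|-z)_+^2\,;\,|t_j|\le C\sqrt\La\big]\le C\Psi(z)/z^2 .
\]
By Chernoff's bound and \eqref{eq:z}, very likely $\sum_{j\in T}e^{-2\omega_j}\le Cn$ and $\sum_{j\in T}(|t_j|-z)_+^2\le Cn/z^2$. Condition on $a$ and on coefficients $a_j$ with these properties. Since $1\le Cnw^2$ by \eqref{eq:z}, we have $\Delta^2\le Cnw^2$. It therefore suffices to prove \eqref{eq:S} with $S\le C/\sqrt n$.

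Consider the independent centered vectors
\[
Z_k=\Big(\big((\delta_{kj}-p)\ip{u_k}{a_j}\big)_{j\in T},\ u_k\Big)\in\R^T\times\R^d\qquad(k\le m).
\]
For a unit vector $(c,e)$, the variable $\ip{Z_k}{(c,e)}=\ip{u_k}{\sum_jc_j(\delta_{kj}-p)a_j+e}$ has second moment $q\|c\|^2+\|e\|^2\ge q$. Its fourth moment is at most $C$ by \eqref{eq:four}. Let $\gamma$ be the corresponding constant of Lemma \ref{lem:small}. Let $\mathcal S$ be the set of unit vectors $(c,e)$ with $\sum_j|c_j|\sqrt{1+\omega_j}\le\kappa_1\sqrt m$, where $\kappa_1$ is chosen below.

Write $\sum_k\epsilon_kZ_k=\sqrt m\,(g,g')$. Given the patterns and the signs, each $g_j$ is a centered Gaussian of variance at most one. Hence $\E(|g_j|-s)_+^2\le e^{-s^2/2}$ for $s\ge0$. Also $\E\|g'\|\le\sqrt d$. For $R\ge2$, splitting $|g_j|$ at the height $R\sqrt{1+\omega_j}$ gives
\[
\E\sup_{\mathcal S}\ip{(g,g')}{(c,e)}\le R\kappa_1\sqrt m+\Big(e^{-R^2/2}\sum_je^{-2\omega_j}\Big)^{1/2}+\sqrt d .
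\]
Since $d=o(m)$, this is at most $\gamma\sqrt m$ if we choose $R$ large and then $\kappa_1$ small. By Lemma \ref{lem:small}, very likely no vector of $\mathcal S$ is orthogonal to all the $Z_k$.

Let $c$ be feasible and put $e=p\sum_jc_ja_j-a$. The $k$th constraint of $\mathrm P(T)$ says exactly that $\ip{Z_k}{(c,e)}=0$. Therefore
\[
\kappa_1\sqrt m\,\|(c,e)\|\le\textstyle\sum_j|c_j|\sqrt{1+\omega_j}.
\]
Since $|1-\sum_jc_j\tau_j|=|\ip{a}{e}|\le\|e\|$, this proves \eqref{eq:S} with $S=1/(\kappa_1\sqrt m)$.
\end{proof}

\begin{lemma}\label{lem:res}
Let $T$ be admissible and $j\notin T\cup\{i\}$. Let $\nu$ be a function of $U^{(\ell)}$ and of the coefficients and patterns of the points in $T\cup\{i\}$. Very likely $|\ip{\nu}{r_j}|\le C\sqrt\La\,\|\nu\|_*$.
\end{lemma}
\begin{proof}
Apply (F1) to $a_j$ in the first two terms of \eqref{eq:res}, and the Gaussian tail bound to the third. Very likely
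\[
|\ip{\nu}{r_j}|\le C\sqrt{\La/d}\,\big(\|V^\top(D_j-pI)\nu\|+p\|PV^\top\nu\|\big)+C\sqrt\La\,\|\nu\| .
\]
It remains to show that $\|V^\top(D_j-pI)\nu\|^2\le3d\|\nu\|^2$. The left side is a quadratic form in the variables $\delta_{kj}-p$, with coefficients $\nu_k\nu_l\ip{u_k}{u_l}$. Very likely $\|u_k\|^2\le2d$ and $|\ip{u_k}{u_l}|\le C\sqrt{d\La}$ for all $k\ne l$. The diagonal part is then at most $2d\|\nu\|^2$. The off-diagonal coefficients have Frobenius norm at most $C\sqrt{d\La}\|\nu\|^2$. By the Hanson--Wright inequality \eqref{eq:HW}, their contribution is very likely at most $C\La\sqrt{d\La}\|\nu\|^2\le d\|\nu\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: failure when $x\le\kappa_0\sqrt\La$.} We choose $\kappa_0\le1$ at the end of this step, and the other constants in the step do not depend on it. By \eqref{eq:z}, $z^2\le3\kappa_0\sqrt\La$ for large $n$. Fix $i$ and let $T=T_i$. If $\mathrm P(T)$ is infeasible, SSC-LP fails at $i$. Otherwise, on the event of Lemma \ref{lem:unique}, $\mathrm D(T)$ has a unique solution $\nu$. We first show that, outside an event of vanishing probability,
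\begin{equation}\label{eq:lower}
\|\nu\|\ge\kappa/z^2 .
\end{equation}

Put $z'=z+(C_1+2)/z$ and $J=\{j\in T:z'\le|t_j|\le2z'\}$. Since $z'^2-z^2\le C$, (F2) and \eqref{eq:z} give $|J|\ge\kappa n$ w.h.p. Let $t=(t_j)_{j\in J}$. Let $\Pi$ be the orthogonal projector onto the row space of the matrix with columns $Pa_j$, $j\in J$, and put $h=t-\Pi t$. Then $\sum_jh_jPa_j=0$ and $\ip{h}{t}=\|h\|^2$.

Given the $t_j$, changing the sign of one $Pa_j$ preserves the distribution and changes the signs of the off-diagonal entries in row and column $j$ of $\Pi$. So the conditional mean of $\Pi$ is diagonal with trace at most $d$, and $\E\|\Pi t\|^2\le4z'^2d$. By Markov's inequality, w.h.p.\ $\|h\|^2\ge z'^2(|J|-d\La^{1/4})$. As $d\le n/\La$ and $zz'=O(\sqrt\La)$, it follows that
\begin{equation}\label{eq:h}
\|h\|/\sqrt{|J|}\ge z'\big(1-O(\La^{-3/4})\big)\ge z+(C_1+1)/z .
\end{equation}
By \eqref{eq:res},
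\[
\sum_{j\in J}h_jy_j=\frac{p\|h\|^2}{\sqrt d}\,y+g,\qquad g=\sum_{j\in J}h_j(D_j-pI)Va_j .
\]
Given the coefficients, the entries of $g$ are independent, with second moment $q\|h\|^2$ and fourth moment at most $C\|h\|^4$. By Chebyshev's inequality, $\|g\|\le\sqrt n\|h\|$ w.h.p. Take the inner product with $\nu$, and use dual feasibility and Lemma \ref{lem:value}:
\[
\frac{\|h\|^2}{z+C_1/z}\le\|h\|_1+\|\nu\|\|g\|\le\big(\sqrt{|J|}+\sqrt n\,\|\nu\|\big)\|h\| .
\]
With \eqref{eq:h} this gives $\|\nu\|\sqrt{n/|J|}\ge1/(z^2+C_1)$, which proves \eqref{eq:lower}.

Let $V'$ be the basis of another subspace, restricted to $\Omega_i$. W.h.p.\ its rows have squared lengths in $[d/2,2d]$. Condition on $\Phi$ and on the data of subspace $\ell$. For the $K$ points of the other subspace, the variables $\ip{\nu}{y_j}=\ip{V'^\top D_j\nu}{a_j}$ are independent. The variable $Q=\|V'^\top D_j\nu\|^2$ satisfies
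\[
\E Q\ge p^2\|V'^\top\nu\|^2+qd\|\nu\|^2/2,
\]
and $\E Q^2\le C(\E Q)^2$ by \eqref{eq:four}. By the Paley--Zygmund inequality, $Q\ge qd\|\nu\|^2/4$ with probability at least $\kappa$. So \eqref{eq:lower} and (F2) give
\[
\PP\big(|\ip{\nu}{y_j}|>1\big)\ge\kappa\Psi(Cz^2)\ge\kappa\Psi(3C\kappa_0\sqrt\La)\ge n^{-1/2}
\]
for a small enough $\kappa_0$. Since $K>pn/2$, w.h.p.\ some $j$ has $|\ip{\nu}{y_j}|>1$. By Lemma \ref{lem:cert}, SSC-LP fails at $i$.

\emph{Step 2: the supports when $x\ge\kappa_0\sqrt\La$.} From now on $x\ge\kappa_0\sqrt\La$. Taking $C_0\ge\kappa_0$, this covers (a) and the rest of (b). For large $n$ we have $K\Psi(z)=Bn$. So very likely each admissible $T$ contains at least $Bn/2$ points with $|t_j|\ge z$. Thus w.h.p.\ Lemmas \ref{lem:cap}, \ref{lem:value}, \ref{lem:res} and \ref{lem:unique} apply to all pairs $i\ne j$ at once, with $T=T_i\setminus\{j\}$. In Theorem \ref{thm:det} they give $\varepsilon\le C/z^2$ and $\varepsilon\mu_j\le C_2\sqrt\La/z^2$. Put
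\[
z_+=(z+C_1/z)(1+C_2\sqrt\La/z^2).
\]
Then w.h.p.\ the following hold for every $i$.
\begin{enumerate}
\item[(i)] If $|t_{ij}|/z+C_2\sqrt\La/z^2<1$ for all $j$ in other subspaces, then SSC-LP succeeds at $i$.
\item[(ii)] If $j\ne i$ and $|t_{ij}|>z_+$, then no solution of \eqref{eq:lp} is supported in $T_i\setminus\{j\}$.
\end{enumerate}
Since $z\le z_+\le z+C\sqrt\La/z$ and $z^2\ge\kappa_0\sqrt\La$, we also have
\begin{equation}\label{eq:zplus}
z_+^2=2x+O(\sqrt\La).
\end{equation}

\emph{Step 3: failure when $\kappa_0\sqrt\La\le x\le2\psi\log K-C_0\sqrt\La$.} In this range $\psi\ge\kappa/\sqrt\La$. Let $\ell,\ell'$ attain $\psi$, put $M=W^{(\ell)\top}W^{(\ell')}$, and let $v_i=M^\top a_i$ for the points $i$ of subspace $\ell$. By (F3) and (F1), w.h.p.\ all $i\ne i'$ satisfy
\[
\|v_i\|^2=\psi+O(\La^{-3/2}),\qquad|\ip{v_i}{v_{i'}}|=|\ip{a_i}{Mv_{i'}}|\le C\La^{-3/2}\|v_{i'}\| .
\]
So the normalized $v_i$ have inner products $O(\La^{-5/4})$. Define $s$ by $\Psi(s)=\La/K^2$, so that $s^2=4\log K+O(\log\La)$. Condition on the $v_i$. By Lemma \ref{lem:caps}, each point $j$ of subspace $\ell'$ independently has probability at least $\La/(2K)$ of satisfying $|t_{ij}|>s\|v_i\|$ for some $i$. Hence w.h.p.\ some such pair has
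\[
t_{ij}^2\ge4\psi\log K-O(\log\La)\ge2x+2C_0\sqrt\La-O(\log\La).
\]
For large $C_0$ this exceeds $z_+^2$ by \eqref{eq:zplus}. By (ii), SSC-LP fails at $i$. This completes (b).

\emph{Step 4: no false connections.} Assume the hypothesis of (a). Use (F3), then (F1) with $s^2=4\log N+2\log\La$, and a union bound. W.h.p.\ all pairs in different subspaces satisfy
\[
t_{ij}^2\le4\psi\log N+O(\log\La)\le z^2-C_0\sqrt\La .
\]
Then $|t_{ij}|/z\le(t_{ij}^2+z^2)/(2z^2)\le1-C_0\sqrt\La/(2z^2)$. For $C_0>2C_2$, (i) shows that SSC-LP succeeds at every point.

\emph{Step 5: connectivity.} Call two points of one subspace \emph{adjacent} if $\sqrt d\,|\ip{a_i}{a_j}|>z_+$. By (ii) and Step 4, adjacent points are joined by an edge for every choice of solutions. Put $\pi=\Psi(z_+)$. By \eqref{eq:zplus}, $K\pi=ne^{O(\sqrt\La)}\ge n^{3/4}$. By (F1), w.h.p.\ all distinct points have $|\ip{a_j}{a_{j'}}|\le\La^{-9/8}$. We stop the exploration below if it reveals a pair that violates this bound.

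Fix two points $i,i'$ of one subspace and let $R=\lceil2A\rceil$. Split the other points of that subspace into $R+1$ nearly equal batches, and reveal the batches in order. Let $F_0=\{i\}$, and let $F_r$ consist of the points of batch $r$ that are adjacent to a point of $F_{r-1}$. Given the past, Lemma \ref{lem:caps} shows that $|F_r|$ is binomial with mean at least $2\kappa_2\min\{n^{3/4}|F_{r-1}|,K\}$, for a constant $\kappa_2\in(0,1)$. By Chernoff's bound,
\[
|F_r|\ge\min\{\sqrt n\,|F_{r-1}|,\ \kappa_2K\}
\]
except with probability $e^{-\sqrt n}$. Since $K\le n^{R/2}$, we reach $|F_R|\ge\kappa_2K$, and so $|F_R|\pi\to\infty$. The same holds for the set $F'_R$ grown from $i'$.

By Lemma \ref{lem:caps}, a point of the last batch has a neighbor in $F_R$ with probability at least $3/4$, and likewise in $F'_R$. So these points independently have neighbors in both sets with probability at least $1/2$. Thus, unless the exploration was stopped, $i$ and $i'$ are connected except with probability $O(e^{-\sqrt n})$. A union bound over all pairs proves (a).
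\end{proof}

The earlier conditions cannot give these results.

\begin{proposition}\label{prop:old}
Fix a point $i$. In Cases II and III, w.h.p.\ the hypothesis of \cite[Theorem III.3]{WAA} is violated at $i$. In Case III with $\psi=0$, w.h.p.\ either $\mathrm P(T_i)$ is infeasible or the weaker condition \eqref{eq:old} is violated.
\end{proposition}
\begin{proof}
For every unit $v$ we have $r_{in}\le\max_{j\in T_i}|\ip{v}{y_j}|$. A coordinate vector $v$ gives $r_{in}\le C\sqrt\La$ w.h.p. A point of another subspace has $\|y_j\|^2=(1+o(1))pm$ w.h.p., so $\|y_j\|<r_{in}$ fails.

For the second claim, Lemma \ref{lem:unique} lets us assume that $K>pn/2$ and that $\nu$ is unique. Take $v$ uniform on the unit sphere of the orthogonal complement of the range of $V$, which has dimension $m-d=(1-o(1))m$. For $j\in T_i$ we have $\ip{v}{y_j}=\ip{v}{(D_j-pI)Va_j}$, and very likely $\|(D_j-pI)Va_j\|^2=(1+o(1))qm$. By (F1), w.h.p.\ $r_{in}^2\le(2+o(1))q\log K$.

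Let $\hat\nu=\nu/\|\nu\|$, let $p'=(p+q)/2$, and consider the points $j$ of another subspace, with restricted basis $V'$. The variables $\|D_j\hat\nu\|^2$ lie in $[0,1]$ and have mean $p$, so w.h.p.\ at least $\kappa K$ of them exceed $p'$. As $\psi=0$, the Gaussian matrix $V'$ is independent of $\nu$, and very likely $\|V'^\top D_j\hat\nu\|^2=(1+o(1))d\|D_j\hat\nu\|^2$. Applying (F2) to the independent $a_j$, w.h.p.\ $\max_j\ip{\hat\nu}{y_j}^2\ge(2-o(1))p'\log K$. Since $p'>q$, \eqref{eq:old} fails.
\end{proof}

\textbf{Implications of Theorem \ref{thm:main}}:
\begin{enumerate}
\item For fixed $L$ and fixed $\psi<1/2$, the transition occurs at
\[
\log K=\frac{\log n}{1-2\psi}+O(\sqrt{\log n}).
\]
The leading term depends on neither $p$ nor $d$. For $\psi\ge1/2$, SSC-LP fails at some point for every polynomial $K$.
\item Disjointness is not needed. Two subspaces that share any fixed fraction below one half of their dimensions, and are otherwise orthogonal before the embedding, are clustered exactly from polynomially many points.
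\item For $\psi=0$ the threshold is $K=n\exp(\Theta(\sqrt{\log n}))$, for any number of subspaces. So $n$ times a power of $\log n$ points are too few, even if only one percent of the entries are missing. With complete data and $Ld\le n$, already $d+1$ points per subspace give subspace preserving solutions \cite{EV}.
\end{enumerate}

\section{Conclusions}
Measuring the in-radius on a cap, and bounding the value of the program through the spread of its feasible vectors, gives deterministic conditions that are strictly weaker than those of \cite{WAA,WAA2}. For $\log^4n\le d\le n/\log n$ they identify the number of points that SSC-LP needs at every fixed sampling rate.

The analysis has limits. In fixed dimension $d\ge5$ we proved only the absence of false connections, with no converse, and the remaining dimensions and the regime $p\to0$ are not covered. The constant in the $\sqrt{\log n}$ term is not determined. Finally, our converse concerns the supports of the solutions, and spectral clustering may tolerate a few false connections below the threshold.

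\section{Appendix}
Let $\Psi(s)=2\int_s^\infty\varphi$, which is of order $\varphi(s)/s$ for $s\ge1$. Let $b$ be uniform on the unit sphere of $\R^d$. We use the following standard facts; see \cite{Ver,BLM} for the concentration inequalities.
\begin{enumerate}
\item[(F1)] $\PP(\sqrt d\,|\ip{v}{b}|>s\|v\|)\le2e^{-s^2/2}$, $\E\ip{v}{b}^2=\|v\|^2/d$ and $\E\ip{v}{b}^4\le3\|v\|^4/d^2$.
\item[(F2)] For $r=1,2$, the density of $\sqrt d\,(b_1,\dots,b_r)$ at $t$ is proportional to $(1-\|t\|^2/d)^{(d-r-2)/2}$. So if $d\ge\La^4$, it is $1+o(1)$ times the standard Gaussian density, uniformly for $\|t\|=O(\sqrt\La)$. With (F1), this gives $\PP(\sqrt d\,|b_1|>s)=(1+o(1))\Psi(s)$ for $s=O(\sqrt\La)$.
\item[(F3)] If $\|M\|\le1$, then very likely $\|M^\top b\|^2=\|M\|_F^2/d+O(\sqrt{\La/d})$.
\end{enumerate}
Let $\zeta_k$ be independent, centered and bounded by one. For fixed vectors $v_k$, expanding the fourth power gives
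\begin{equation}\label{eq:four}
\E\big\|\textstyle\sum_k\zeta_kv_k\big\|^4\le3\big(\sum_k\|v_k\|^2\big)^2 .
\end{equation}
For a matrix $H$ with zero diagonal and $s\ge1$, the Hanson--Wright inequality gives
\begin{equation}\label{eq:HW}
\PP\big(|\zeta^\top H\zeta|>s\|H\|_F\big)\le2e^{-\kappa s}.
\end{equation}

The first lemma is the usual certificate argument \cite{SC,RVY}.

\begin{lemma}\label{lem:cert}
Let $\mathrm P(T)$ be feasible and let $\nu$ solve $\mathrm D(T)$. If $|\ip{\nu}{y_j}|<1$ for all $j\notin T\cup\{i\}$, then every solution of \eqref{eq:lp} is supported in $T$. If $\nu$ is unique and $|\ip{\nu}{y_j}|>1$ for some $j\ne i$, then none is.
\end{lemma}
\begin{proof}
In the first case, a feasible $c$ not supported in $T$ has $f=\sum_jc_j\ip{\nu}{y_j}<\|c\|_1$. In the second, suppose that \eqref{eq:lp} has value $f$. A solution of its dual then solves $\mathrm D(T)$ and so equals $\nu$, which is infeasible for that dual.
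\end{proof}

The next lemma is a one-sided form of the small-ball method \cite{Men}.

\begin{lemma}\label{lem:small}
For $\beta\in(0,1]$ let $\gamma=\beta^6/128$. Let $Z_1,\dots,Z_r$ be independent centered random vectors. Let $\mathcal S$ be a bounded set with $\E\ip{Z_k}{v}^2\ge\beta$ and $\E\ip{Z_k}{v}^4\le1/\beta$ for all $k$ and all $v\in\mathcal S$. Suppose that $\E\sup_{v\in\mathcal S}\sum_k\epsilon_k\ip{Z_k}{v}\le\gamma r$, where the $\epsilon_k$ are independent random signs. Then with probability at least $1-e^{-\gamma r}$, we have $\sum_k\ip{Z_k}{v}_+\ge\gamma r$ for all $v\in\mathcal S$.
\end{lemma}
\begin{proof}
H\"older's inequality gives $\E|\ip{Z_k}{v}|\ge\beta^2$, so $\E\ip{Z_k}{v}_+\ge\beta^2/2$. The function $G(s)=\min\{s_+,2/\beta\}$ is at least $s_+-(\beta/2)^3s^4$. Hence $\E G(\ip{Z_k}{v})\ge3\beta^2/8$. Put
\[
Y=\sup_{v\in\mathcal S}\sum_k\big(\E G(\ip{Z_k}{v})-G(\ip{Z_k}{v})\big).
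\]
Symmetrization and contraction give $\E Y\le2\gamma r$. By the bounded differences inequality, $Y\le2\gamma r+\beta^2r/8$ except with probability $e^{-\gamma r}$. Finally $\beta^2/4-2\gamma\ge\gamma$.
\end{proof}

\begin{lemma}\label{lem:unique}
In Case III, very likely $y$ is not a combination of fewer than $m$ of the vectors $y_j$, $j\in T_i$. In that event $\mathrm D(T)$ has a unique solution whenever $T\subseteq T_i$ and $\mathrm P(T)$ is feasible.
\end{lemma}
\begin{proof}
A feasible $\mathrm P(T)$ has a solution supported on linearly independent columns. By the first claim there are $m$ of them, and complementary slackness then determines $\nu$. It remains to prove the first claim.

Let $\bar p=\max\{p,1-p\}$. A vector of $s$ independent Bernoulli entries lies in a given subspace of dimension $r$ with probability at most $\bar p^{\,s-r}$, because some $r$ coordinates determine the others \cite{Odl}. So an $s\times s$ Bernoulli matrix has rank at most $s/2$ with probability at most $2^s\bar p^{\,s^2/4}$. The sum $\sum_{s\ge d}(2nK)^s\bar p^{\,s^2/4}$ is smaller than any negative power of $n$. Hence very likely $(\delta_{kj})_{k\le m,\,j\in T_i}$ has no $s\times s$ submatrix with $s\ge d$ and rank at most $s/2$. Fix such patterns.

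We use the following observation twice. Suppose that finitely many independent random vectors $v_h$ lie in subspaces $\mathcal R_h$, and that each $v_h$ almost surely avoids any given proper subspace of $\mathcal R_h$. Then almost surely the span of every minimal dependent subfamily contains $\mathcal R_h$ for each of its members. Indeed, each member lies in the span of the others, and we may condition on those others.

Suppose that $y=\sum_{j\in I}c_jy_j$ with $I\subseteq T_i$ and $|I|<m$. Put $\delta_{ki}=1$, and let $H_k$ have columns $\delta_{kj}a_j$ for $j\in I\cup\{i\}$. The matrix with columns $y$ and $y_j$, $j\in I$, has rows $u_k^\top H_k$ and rank below $m$. Let $\Gamma$ index a minimal dependent set of its rows. Apply the observation to the rows, given the coefficients. It shows that their span, of dimension $|\Gamma|-1$, is the row space of the matrix obtained by stacking the $H_k$, $k\in\Gamma$. The columns $h_j=(\delta_{kj})_{k\in\Gamma}\otimes a_j$ of this matrix therefore have rank $|\Gamma|-1$ and satisfy $h_i=\sum_{j\in I}c_jh_j$.

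Let $I'\subseteq I$ be minimal with $h_i\in\operatorname{span}\{h_j:j\in I'\}$, and put $s=|I'|$. Since $h_i\ne0$, we have $1\le s<|\Gamma|$, and $I'\cup\{i\}$ indexes a minimal dependent family. By the observation, its span is
\[
\operatorname{span}\{(\delta_{kj})_{k\in\Gamma}:j\in I'\}\otimes\R^d .
\]
Comparing dimensions, the $|\Gamma|\times s$ matrix $(\delta_{kj})_{k\in\Gamma,\,j\in I'}$ has rank $s/d$. Thus $s\ge d$ and this rank is at most $s/2$, contradicting the choice of patterns. There are finitely many choices of $I$, $\Gamma$ and $I'$, so the exceptional events have total probability zero.
\end{proof}

\begin{lemma}\label{lem:caps}
Let $d\ge\La^4$ and $1\le s=O(\sqrt\La)$. If the unit vectors $e_1,\dots,e_r$ have pairwise inner products at most $\La^{-9/8}$ in absolute value, then uniformly in $r$,
\[
\PP\Big(\max_h\sqrt d\,|\ip{e_h}{b}|>s\Big)\ge(1-o(1))\frac{r\Psi(s)}{1+r\Psi(s)} .
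\]
\end{lemma}
\begin{proof}
Let $Y$ count the indices with $\sqrt d\,|\ip{e_h}{b}|>s$. By (F2), $\E Y=(1+o(1))r\Psi(s)$. For two of the vectors, write $e'=\rho e+\sqrt{1-\rho^2}\,e''$ with $e''$ a unit vector orthogonal to $e$. Let $t,t',t''$ be the corresponding values of $\sqrt d\,\ip{\cdot}{b}$. By (F1), $|t|,|t''|\le C\sqrt\La$ outside an event of probability $o(\Psi(s)^2)$. Within these bounds, $|t'|>s$ implies $|t''|>s-C\La^{-5/8}$. Since $s\La^{-5/8}\to0$, (F2) gives
\[
\PP(|t|>s,\ |t'|>s)\le(1+o(1))\Psi(s)^2 .
\]
Hence $\E Y^2\le(1+o(1))(r\Psi(s)+r^2\Psi(s)^2)$. The claim follows from $\PP(Y>0)\ge(\E Y)^2/\E Y^2$.
\end{proof}

\begin{thebibliography}{20}

\bibitem{EV} E.~Elhamifar and R.~Vidal, ``Sparse subspace clustering: Algorithm, theory, and applications,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~35, no.~11, pp.~2765--2781, 2013.

\bibitem{SC} M.~Soltanolkotabi and E.~J. Cand\`es, ``A geometric analysis of subspace clustering with outliers,'' \emph{Ann. Statist.}, vol.~40, no.~4, pp.~2195--2238, 2012.

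\bibitem{WAA} W.~Wang, S.~Aeron, and V.~Aggarwal, ``On deterministic conditions for subspace clustering under missing data,'' in \emph{Proc. IEEE ISIT}, 2016, arXiv:1604.04615.

\bibitem{WAA2} W.~Wang, S.~Aeron, and V.~Aggarwal, ``On deterministic conditions for subspace clustering under missing data,'' extended version, arXiv:1607.03191, 2016.

\bibitem{YRV} C.~Yang, D.~Robinson, and R.~Vidal, ``Sparse subspace clustering with missing entries,'' in \emph{Proc. ICML}, 2015, pp.~2463--2472.

\bibitem{LMTZ} G.~Lerman, M.~B. McCoy, J.~A. Tropp, and T.~Zhang, ``Robust computation of linear models by convex relaxation,'' \emph{Found. Comput. Math.}, vol.~15, pp.~363--410, 2015.

\bibitem{RVY} D.~P. Robinson, R.~Vidal, and C.~You, ``Basis pursuit and orthogonal matching pursuit for subspace-preserving recovery: Theoretical analysis,'' arXiv:1912.13091.

\bibitem{TV} M.~C. Tsakiris and R.~Vidal, ``Theoretical analysis of sparse subspace clustering with missing entries,'' in \emph{Proc. ICML}, 2018, arXiv:1801.00393.

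\bibitem{CJW} Z.~Charles, A.~Jalali, and R.~Willett, ``Sparse subspace clustering with missing and corrupted data,'' arXiv:1707.02461.

\bibitem{HB} R.~Heckel and H.~B\"olcskei, ``Robust subspace clustering via thresholding,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~11, pp.~6320--6342, 2015.

\bibitem{Sol} M.~Soltanolkotabi, \emph{Algorithms and Theory for Clustering and Nonconvex Quadratic Programming}, Ph.D. thesis, Stanford University, 2014.

\bibitem{Men} S.~Mendelson, ``Learning without concentration,'' \emph{J. ACM}, vol.~62, no.~3, 2015.

\bibitem{GG} A.~Yu. Garnaev and E.~D. Gluskin, ``The widths of a Euclidean ball,'' \emph{Dokl. Akad. Nauk SSSR}, vol.~277, pp.~1048--1052, 1984.

\bibitem{BOT} M.~Bakhshi, J.~Ostrowski, and K.~Tikhomirov, ``On the optimal objective value of random linear programs,'' arXiv:2401.17530, 2024.

\bibitem{AVZ} P.~Abdalla, R.~Vershynin, and G.~Zou, ``Feasibility correction in linear programs,'' arXiv:2609.36192, 2026.

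\bibitem{Lux} U.~von Luxburg, ``A tutorial on spectral clustering,'' \emph{Stat. Comput.}, vol.~17, no.~4, pp.~395--416, 2007.

\bibitem{HTB} R.~Heckel, M.~Tschannen, and H.~B\"olcskei, ``Dimensionality-reduced subspace clustering,'' \emph{Inf. Inference}, vol.~6, no.~3, pp.~246--283, 2017.

\bibitem{Ver} R.~Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.

\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{Odl} A.~M. Odlyzko, ``On subspaces spanned by random selections of $\pm1$ vectors,'' \emph{J. Combin. Theory Ser. A}, vol.~47, pp.~124--133, 1988.

\end{thebibliography}
\end{document}
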